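\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hh}{\mathcal{H}^{1/2}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\begin{center}
{\Large Control of a SARS-CoV-2 model on arbitrary time intervals:\\[2pt]
optimality conditions and exceptional isolation capacities}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\small Abstract. We study the optimal choice of two constant detection rates in the SAILR epidemic model, when the isolated class may not exceed a capacity $\widehat L$. Marinoschi gave optimality conditions in normal form for this problem on short time intervals, with a measure as multiplier. We prove that, for bounded measurable coefficients and any final time $T$, these conditions hold at every local solution, provided that $\widehat L$ avoids a relatively closed set of zero $1/2$-dimensional Hausdorff measure. The multiplier can be taken to consist of at most two Dirac masses. The exceptional set is finite for piecewise analytic coefficients. It is empty if $T<1$ and the initial ratio of infected to susceptible individuals is small enough. It is also empty, for every $T$, if the rates are constant, immunity is permanent, and in each infectious class the initial rate of new infections per individual does not exceed the recovery rate. Exceptional capacities cannot be avoided in general. The normal form fails at some capacity for an open set of constant data, and for every $T>1$ there are data for which it fails on a set of capacities of Hausdorff dimension exactly $1/2$.}

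\section{Introduction}

Testing affects the number of isolated people in two opposite ways. It moves infected individuals into isolation, and it prevents infections that would have been detected later. The peak load of the isolation facilities therefore need not be monotone in the detection rates. When this load is limited by a capacity, it is not clear that an optimal policy has a Lagrange multiplier.

Marinoschi \cite{M} formulated this control problem for a model with five compartments and two constant detection rates. By penalization she obtained optimality conditions in normal form, that is, with the cost multiplier equal to $1$, for final times below a local time $T_{loc}$ \cite[Theorem 2.8]{M}. Capacity constraints for SIR models are treated, for example, in \cite{AFG,DFG}, with controls that vary in time. For such controls normality can be derived from inward pointing conditions \cite{RV}. That argument changes the control near the times when the capacity is reached, which cannot be done with constant rates.

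With constant rates the problem is a semi-infinite program, and several general results are relevant. Conditions with finitely many active times and a possibly vanishing cost multiplier go back to F.~John (see \cite{HK}). Clarke's calmness argument \cite{C} gives the normal form at global solutions for almost every capacity. For local solutions one needs a Sard theorem for the peak of the isolated class. The theorem of Barbet, Dambrine, Daniilidis and Rifford \cite{BDDR} on extrema of smooth families requires more derivatives in time than our state has. The closest applicable results concern differences of convex functions in the plane; see Rataj and Zaj\'{\i}\v{c}ek \cite[Lemmas 2.8(d) and 3.2]{RZ}, who extend work of Fu. There the stationary values form a Lebesgue null set, and the other Clarke critical values form a null set for the Hausdorff measure $\Hh$. For tame data, finiteness of the critical values is a known principle \cite{I,BHP}.

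In this paper we determine what remains of the normal form when the restriction on the final time is removed. We show that all the exceptional capacities, including the stationary values, form an $\Hh$-null set, and that the epidemic model attains the exponent $1/2$. We also find two explicit regimes in which no capacity is exceptional.

\subsection{Mathematical model}

The SAILR model of \cite{M} describes the fractions of susceptible ($S$), undetected asymptomatic ($A$), undetected symptomatic ($I$), isolated ($L$) and recovered ($R$) individuals:
\begin{equation}\label{state}
\begin{aligned}
S'&=-k_0S+\xi R, & A'&=k_0S-k_1A,\qquad I'=\sigma A-k_2I,\\
L'&=l_AA+l_II-\mu_LL,\quad & R'&=\mu_AA+\mu_II+\mu_LL-\xi R,
\end{aligned}
\end{equation}
where
\[
k_0=\beta_AA+\beta_II,\qquad k_1=\sigma+\mu_A+l_A,\qquad k_2=\mu_I+l_I.
\]
The transmission rates $\beta_A,\beta_I$ and the rate $\xi$ of loss of immunity are nonnegative functions in $L^\infty(0,\infty)$. The progression rate $\sigma$ and the recovery rates $\mu_A,\mu_I,\mu_L$ are nonnegative constants. The initial values $S_0,A_0,I_0,L_0,R_0$ are nonnegative and have sum $1$. We write
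\[
X=(S,A,I,L,R),\qquad b=\max\{\|\beta_A\|_\infty,\|\beta_I\|_\infty\}.
\]
The control is the pair of detection rates $u=(u_1,u_2)=(l_A,l_I)\in Q:=[0,1]^2$.

\subsection{Problem statement}

Let $T,\alpha_0,\alpha_1>0$ and $\widehat L>L_0$.

\textbf{Problem} $(P)$. Minimize
\[
J(u)=\frac{\alpha_0}{2}\int_0^T(A^2+I^2)\,dt+\frac{\alpha_1}{2}(l_A^2+l_I^2)
\]
over all $u\in Q$ such that $L(t,u)\le\widehat L$ for $t\in[0,T]$.

The admissible set is compact and contains $u=0$, so a solution exists. A local solution is a local minimizer of $J$ on this set.

In Section 2 we construct a set $E_T$ of exceptional capacities and estimate its size in Proposition 2.6. Propositions 2.7 and 2.8 give conditions under which it is empty. The main result is Theorem 2.9. In Section 3 we show that the normal form can fail for constant coefficients (Theorem 3.1) and that the exponent $1/2$ is optimal (Theorem 3.2). These examples also show that the explicit value of $T_{loc}$ in \cite{M} needs a correction (Remark 3.3). Section 4 interprets the results.

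\section{Problem $(P)$}

We shall use a standard fact. If a bounded matrix $B(t)$ has nonnegative off-diagonal entries, then the evolution operator of $z'=B(t)z$ has nonnegative entries, which increase with those of $B$. If in addition the columns of $B$ have sum zero, this operator does not increase the norm $|z|_1=\sum|z_j|$.

The system in variations in a direction $\omega=(\omega_A,\omega_I)$ is
\begin{equation}\label{var}
\begin{aligned}
s'&=-k_0s-S(\beta_Aa+\beta_Ii)+\xi r,\\
a'&=k_0s+S(\beta_Aa+\beta_Ii)-k_1a-\omega_AA,\\
i'&=\sigma a-k_2i-\omega_II,\\
\ell'&=l_Aa+l_Ii-\mu_L\ell+\omega_AA+\omega_II,\\
r'&=\mu_Aa+\mu_Ii+\mu_L\ell-\xi r,
\end{aligned}
\end{equation}
with zero initial values. The vectors $x=(A,I)$ and $y=(a,i)$ satisfy
\begin{equation}\label{xy}
\begin{gathered}
x'=Mx,\qquad y'=My+(k_0s-\omega_AA,\,-\omega_II),\\
M(t)=\begin{pmatrix}\beta_AS-k_1&\beta_IS\\ \sigma&-k_2\end{pmatrix}.
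\end{gathered}
\end{equation}

\head{Proposition 2.1.} \textit{For $u\in Q$, system \eqref{state} has a unique global solution, with components in $[0,1]$. On an open set $O\supset Q$, the maps $u\mapsto X(\cdot,u)\in (W^{1,\infty}(0,T))^5$ and $u\mapsto L(\cdot,u)\in W^{2,\infty}(0,T)$ are real analytic. The derivative $z=(s,a,i,\ell,r)$ of $X$ in the direction $\omega$ solves \eqref{var}, and for $u,\omega\in Q$,}
\begin{equation}\label{sbound}
|s(t)|\le (A_0+I_0)\,t\,\E^{2bt}.
\end{equation}

\head{Proof.} The system preserves nonnegativity and the sum of the components, which gives global existence (see also \cite[Proposition 2.1]{M}). Write it as $X'=F(t,X,u)$. The map
\[
(u,X)\mapsto\big(X'-F(\cdot,X,u),\,X(0)-X_0\big)
\]
is a continuous polynomial from $\R^2\times(W^{1,\infty})^5$ to $(L^\infty)^5\times\R^5$. Its derivative in $X$ is invertible, because linear Cauchy problems are uniquely solvable. The analytic implicit function theorem gives the analyticity of $X$ and \eqref{var}. The equation for $L$ has constant coefficients, so $L'$ is also analytic with values in $W^{1,\infty}$.

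Since $(A+I)'\le b(A+I)$, we have $A+I\le(A_0+I_0)\E^{bt}$. In \eqref{var}, regard $S(\beta_Aa+\beta_Ii)$ and the terms containing $\omega$ as sources. The remaining matrix has nonnegative off-diagonal entries and zero column sums. Hence
\[
|z(t)|_1\le\int_0^t\big(2b|z(\tau)|_1+2(A_0+I_0)\E^{b\tau}\big)d\tau ,
\]
and Gronwall's lemma gives $|z(t)|_1\le2(A_0+I_0)t\E^{2bt}$. The components of $z$ have sum zero, so $|s|\le|z|_1/2$.\eop

Below, $\nabla$ is the gradient in $u$, and $N_Q(u)$ is the outward normal cone to $Q$ at $u$. We set
\begin{gather*}
\Phi(u)=\max_{0\le t\le T}L(t,u),\qquad \mathcal T(u)=\{t\in[0,T];\ L(t,u)=\Phi(u)\},\\
G(u)=\{\nabla L(t,u);\ t\in\mathcal T(u)\}.
\end{gather*}
The set $G(u)$ is compact. Danskin's formula for the directional derivative of a maximum reads
\begin{equation}\label{danskin}
\Phi'(u;\omega)=\max_{g\in G(u)}g\cdot\omega .
\end{equation}
We call $u\in Q$ \textit{degenerate} if $0\in\operatorname{conv}G(u)+N_Q(u)$; this is the failure of the Mangasarian--Fromovitz condition. Let $\mathcal D$ be the set of degenerate points. The set of \textit{exceptional capacities} is
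\begin{equation}\label{ET}
E_T=\Phi(\mathcal D)\cap(L_0,\infty).
\end{equation}
It does not depend on $\alpha_0$ or $\alpha_1$.

\subsection{The dual system}

Let $u$ be admissible, let $\lambda\ge0$, and let $\nu$ be a finite nonnegative measure supported in the contact set $\{t\in[0,T];\ L(t,u)=\widehat L\}$. The dual system is
\begin{equation}\label{dual}
\begin{aligned}
&p'-k_0p+k_0q=0,\\
&q'-\beta_ASp+(\beta_AS-k_1)q+\sigma d+l_Ae+\mu_Af=-\lambda\alpha_0A,\\
&d'-\beta_ISp+\beta_ISq-k_2d+l_Ie+\mu_If=-\lambda\alpha_0I,\\
&e'-\mu_Le+\mu_Lf+\nu=0,\\
&f'+\xi p-\xi f=0,
\end{aligned}
\end{equation}
with zero values at $T$. The fourth equation, with its final condition, means
\[
e(t)=\nu((t,T])+\mu_L\int_t^T(f-e)\,d\tau .
\]
Taking $e(t)-\nu((t,T])$ as unknown, we obtain a linear system with bounded data. Thus the solution exists and is unique, $p,q,d,f$ are Lipschitz, and $e$ has bounded variation.

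We call $(\lambda,\nu)\ne(0,0)$ a \textit{multiplier} at $u$ if
\begin{equation}\label{mult}
\Big(\int_0^TA(q-e)\,dt,\ \int_0^TI(d-e)\,dt\Big)-\lambda\alpha_1u\in N_Q(u).
\end{equation}
It is \textit{normal} if $\lambda=1$. In that case \eqref{mult} is equivalent to the conditions of \cite[Theorem 2.8]{M}, namely
\begin{equation}\label{proj}
\begin{aligned}
l_A&=P_{[0,1]}\Big(\frac1{\alpha_1}\int_0^TA(q-e)\,dt\Big),\\
l_I&=P_{[0,1]}\Big(\frac1{\alpha_1}\int_0^TI(d-e)\,dt\Big),
\end{aligned}
\end{equation}
where $P_{[0,1]}$ is the projection onto $[0,1]$.

\head{Proposition 2.2.} \textit{Relation \eqref{mult} is equivalent to}
\begin{equation}\label{kkt}
-\lambda\nabla J(u)-\int_{[0,T]}\nabla L(t,u)\,d\nu(t)\in N_Q(u).
\end{equation}

\head{Proof.} Multiply the equations \eqref{var} by $p,q,d,e,f$, add them and integrate by parts. Since $\ell(0)=0$, we have $\int_0^T\ell'(t)\nu((t,T])dt=\int\ell\,d\nu$. We obtain
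\[
\lambda\alpha_0\int_0^T(Aa+Ii)\,dt+\int\ell\,d\nu
=\omega_A\int_0^TA(e-q)\,dt+\omega_I\int_0^TI(e-d)\,dt .
\]
Adding $\lambda\alpha_1u\cdot\omega$ to both sides shows that the vectors in \eqref{mult} and \eqref{kkt} are equal.\eop

The next proposition is the classical argument of semi-infinite programming \cite{HK}, carried out in the plane.

\head{Proposition 2.3.} \textit{Every local solution $u$ has a multiplier with $\lambda\in\{0,1\}$ and $\nu$ supported in at most two points. If $\widehat L\notin E_T$, one can take $\lambda=1$.}

\head{Proof.} If $\Phi(u)<\widehat L$, take $(\lambda,\nu)=(1,0)$. Let $\Phi(u)=\widehat L$. We claim that
\begin{equation}\label{john}
0\in\operatorname{conv}\big(\{\nabla J(u)\}\cup G(u)\big)+N_Q(u).
\end{equation}
Otherwise, strict separation gives $\omega$ with $\nabla J(u)\cdot\omega<0$, $g\cdot\omega<0$ for $g\in G(u)$, and $n\cdot\omega\le0$ for $n\in N_Q(u)$. For small $h>0$ the point $u+h\omega$ then lies in $Q$, is admissible by \eqref{danskin}, and has smaller cost. This proves \eqref{john}.

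Let $\mathcal C$ be the convex cone generated by $G(u)\cup N_Q(u)$. If $-\nabla J(u)\in\mathcal C$, then by Carath\'eodory's theorem it is a nonnegative combination of at most two generators. This gives \eqref{kkt} with $\lambda=1$ and at most two masses. We are in this case when $u\notin\mathcal D$, since then $\nabla J(u)$ has positive weight in \eqref{john}.

If $-\nabla J(u)\notin\mathcal C$, then \eqref{john} reads $\sum\theta_jg_j+n=0$, with $\theta_j>0$, $g_j\in G(u)$ and $n\in N_Q(u)$. The cone $\mathcal C\ne\R^2$ lies in a closed half-plane bounded by a line through $0$, so all the $g_j$ and $n$ lie on this line. Either $g_1=0$, or one of the other vectors is a negative multiple of $g_1$. Both cases give \eqref{kkt} with $\lambda=0$ and one or two masses.\eop

\subsection{The size of the exceptional set}

We begin with an elementary form of the one-dimensional Sard theorem.

\head{Lemma 2.4.} \textit{Let $Z\subset\R$ be bounded and let $h:Z\to\R$ satisfy $|h(t)-h(\tau)|\le C|t-\tau|^2$ on $Z$. Then $\Hh(h(Z))=0$.}

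\head{Proof.} Extending $h$ by continuity, we may assume that $Z$ is compact. Let $\delta_1,\delta_2,\dots$ be the lengths of the gaps of $Z$ in its convex hull, and extend $h$ affinely across each gap. The extension is Lipschitz. Its derivative vanishes a.e.\ on $Z$ and has modulus at most $C\delta_j$ on the $j$th gap.

Remove the first $k$ gaps from the convex hull. On each remaining interval the oscillation of $h$ is at most $C\sum\delta_j^2\le C(\sum\delta_j)^2$, where the sums run over the gaps in that interval. Thus $h(Z)$ is covered by intervals for which the square roots of the lengths have sum at most $C^{1/2}\sum_{j>k}\delta_j$. This tends to $0$ as $k\to\infty$.\eop

The function $L(t,u)$ of three variables is in general only $C^{1,1}$, which is not enough for Sard's theorem. We therefore use its analyticity in $u$. Let $\mathcal A_n$ be the class of functions $F(t,u)$, defined on open subsets of $\R\times\R^n$, which are real analytic in $u$ and for which every derivative $\partial_u^\alpha F$, $|\alpha|\ge0$, is locally $C^{1,1}$ in $(t,u)$. By Proposition 2.1, $L\in\mathcal A_2$ on $(0,T)\times O$. The next proof adapts A.~P.~Morse's decomposition of the critical set \cite{Mo}, eliminating only the analytic variables.

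\head{Lemma 2.5.} \textit{If $F\in\mathcal A_n$, then the values of $F$ on $\{\partial_tF=0,\ \nabla F=0\}$ form an $\Hh$-null set.}

\head{Proof.} By a countable covering, we may assume that the domain is the product of a bounded interval and a ball with center $u^0$, and that the first derivatives of $F$ are Lipschitz there. For $n=0$ the assertion follows from Taylor's formula and Lemma 2.4. Let $n\ge1$ and assume the assertion for $n-1$. Let $Z$ be the set of $t$ for which $F(t,\cdot)$ is constant.

Consider first the critical points $(t,u)$ with $t\in Z$. The isolated points of $Z$ contribute countably many values. If $t$ is not isolated in $Z$, then $\partial_tF(t,u)=\partial_tF(t,u^0)$, because $F(\cdot,u)-F(\cdot,u^0)$ vanishes on $Z$. Hence $F(t,u)$ is a critical value of $F(\cdot,u^0)$, and the case $n=0$ applies.

Now let $(t,u)$ be critical with $t\notin Z$. By analyticity, some $u$-derivative of positive order is nonzero at this point. The least such order is at least $2$. So there are $|\alpha|\ge1$ and $j$ such that $(t,u)$ belongs to
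\[
\Sigma_{\alpha,j}=\{\partial_u^\alpha F=0,\ \partial_{u_j}\partial_u^\alpha F\ne0\}.
\]
By the implicit function theorem, $\Sigma_{\alpha,j}$ is covered by countably many graphs $u_j=g(t,u')$, where $u'\in\R^{n-1}$ and $g$ is locally $C^{1,1}$ and analytic in $u'$. Each $u'$-derivative of $g$ of positive order is a polynomial in $u$-derivatives of $F$, divided by a power of $\partial_{u_j}\partial_u^\alpha F$, all evaluated on the graph. It is therefore locally $C^{1,1}$. Thus $g\in\mathcal A_{n-1}$, and by the chain rule the restriction of $F$ to the graph also belongs to $\mathcal A_{n-1}$. A critical point of $F$ on the graph is critical for this restriction, so the induction hypothesis ends the proof.\eop

We call the coefficients \textit{piecewise analytic} if $[0,T]$ is a finite union of intervals on each of which $\beta_A,\beta_I,\xi$ agree with functions analytic near the closure of that interval.

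\head{Proposition 2.6.} \textit{The set $E_T$ is closed in $(L_0,\infty)$, and $\Hh(E_T)=0$. For piecewise analytic coefficients it is finite.}

\head{Proof.} By Carath\'eodory's theorem, $u\in\mathcal D$ if and only if
\begin{equation}\label{three}
-\sum_{j=1}^3\theta_j\nabla L(t_j,u)\in N_Q(u)
\end{equation}
for some $t_j\in\mathcal T(u)$ and some $\theta_j\ge0$ with sum $1$. The maps $\mathcal T$ and $N_Q$ have closed graphs. Hence $\mathcal D$ is compact and $E_T$ is relatively closed.

Let $C$ bound the norms of the first and second $u$-derivatives of $L$ on $[0,T]\times Q$. Since $\Phi(v)\ge L(t,v)$, Taylor's formula at the times $t\in\mathcal T(u)$ gives
\begin{equation}\label{semi}
\Phi(v)\ge\Phi(u)+g\cdot(v-u)-C|v-u|^2
\end{equation}
for $u,v\in Q$ and $g\in\operatorname{conv}G(u)$. If $u\in\mathcal D$, we can take $g\in-N_Q(u)$, and then $g\cdot(v-u)\ge0$. Exchanging $u$ and $v$, we get
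\begin{equation}\label{quad}
|\Phi(u)-\Phi(v)|\le C|u-v|^2\quad\mbox{for }u,v\in\mathcal D .
\end{equation}
We divide the points $u\in\mathcal D$ with $\Phi(u)>L_0$ into three groups.

The first group consists of the points on the boundary of $Q$. Its image under $\Phi$ is $\Hh$-null, by \eqref{quad} and Lemma 2.4 applied on each side of $Q$.

The second group consists of the points at which $G(u)$ has more than one element. Here, as in \cite{RZ}, we cover the corners of $\Phi$ by Lipschitz graphs. Suppose that two elements of $G(u)$ differ in the first coordinate; the other case is symmetric. For rationals $r_1<r_2$, consider the set of $u\in\mathcal D$ for which $G(u)$ contains one vector with first coordinate below $r_1$ and another with first coordinate above $r_2$. Take $u,v$ in this set, with $v_1\ge u_1$. Apply \eqref{semi} at $u$ with a vector of the second kind, apply it at $v$ with a vector of the first kind, and add. This gives
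\[
(r_2-r_1)(v_1-u_1)\le2C|v_2-u_2|+2C|v-u|^2 .
\]
On each piece of the set of sufficiently small diameter it follows that $|v-u|\le C'|v_2-u_2|$. By \eqref{quad}, Lemma 2.4 applies to $\Phi$, viewed on this piece as a function of $u_2$. Countably many pieces cover the second group.

At the remaining points $N_Q(u)=\{0\}$ and $G(u)=\{0\}$. Take $t\in\mathcal T(u)$. We have $t>0$, because $\Phi(u)>L_0$. If $t<T$, then $(t,u)$ is a critical point of $L$. If $t=T$, then $u$ is a critical point of $L(T,\cdot)$. Lemma 2.5 applies to $L$ and to the time-independent function $L(T,\cdot)$. Hence $\Hh(E_T)=0$.

Finally, let the coefficients be piecewise analytic, and let $\Delta_1,\Delta_2,\Delta_3$ be closures of any three of the corresponding intervals, not necessarily distinct. Solutions of analytic equations are analytic in time, parameters and initial values. So the function
\[
\Psi(t_1,t_2,t_3,\theta,u)=\sum_{j=1}^3\theta_jL(t_j,u)
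\]
on the polytope $\Delta_1\times\Delta_2\times\Delta_3\times\{\theta\ge0,\ \sum\theta_j=1\}\times Q$ extends analytically to a neighborhood of it. Relation \eqref{three} provides a point of such a polytope at which $\Psi=\Phi(u)$. This point lies in the relative interior of a face, and it is critical for the restriction of $\Psi$ to that face. Indeed, $\partial_tL(t_j,u)=0$ when $t_j$ is interior to $\Delta_j$, the three numbers $L(t_j,u)$ are equal, and $N_Q(u)$ is orthogonal to the smallest face of $Q$ containing $u$. By the theorem of Sou\v{c}ek and Sou\v{c}ek \cite{SS}, a real analytic function takes finitely many values at the critical points lying in a compact subset of its domain. There are finitely many polytopes and faces, so $E_T$ is finite.\eop

\subsection{Two cases without exceptional capacities}

\head{Proposition 2.7.} \textit{The set $E_T$ is empty if $S_0>0$ and}
\begin{equation}\label{short}
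T\Big(1+\frac{A_0+I_0}{S_0}\,\E^{(1+\sigma+\mu_A+4b)T}\Big)<1 .
\end{equation}

\head{Proof.} Let $u\in Q$ with $\Phi(u)>L_0$, and take $\omega=u$ in \eqref{var}. Since $S\ge S_0\E^{-bt}$, estimate \eqref{sbound} gives
\[
s\ge-\eta S,\qquad \eta:=\frac{A_0+I_0}{S_0}\,T\E^{3bT}.
\]
Let $v=(v_1,v_2)\ge0$ solve $v'=Mv+(k_0S,0)$ with $v(0)=0$. By \eqref{xy}, the function $w=y+tx+\eta v$ vanishes at $0$ and satisfies
\[
w'=Mw+\big(k_0(s+\eta S)+(1-l_A)A,\ (1-l_I)I\big).
\]
Hence $w\ge0$.

From $(v_1+v_2)'\le b(v_1+v_2)+k_0S$ and the equation for $A$ we get
\[
v_1(t)\le\E^{bt}\int_0^tk_0S\,d\tau,\qquad A(t)\ge\E^{-k_1t}\int_0^tk_0S\,d\tau .
\]
Thus $v_1\le C_TA$, where $C_T=\E^{(1+\sigma+\mu_A+b)T}$. Comparing $v_2'=\sigma v_1-k_2v_2$ with the equation for $I$ gives $v_2\le C_TI$. Consequently $x+y\ge cx$, where $c=1-T-\eta C_T$ is positive by \eqref{short}.

Now $\ell'+\mu_L\ell=u\cdot(x+y)\ge c\,u\cdot x$, so
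\[
u\cdot\nabla L(t,u)=\ell(t)\ge c\big(L(t,u)-L_0\E^{-\mu_Lt}\big).
\]
Therefore $u\cdot g>0$ for all $g\in\operatorname{conv}G(u)$. Also $u\cdot n\ge0$ for $n\in N_Q(u)$, because $0\in Q$. Hence $u\notin\mathcal D$.\eop

\head{Proposition 2.8.} \textit{The set $E_T$ is empty for every $T>0$ if}
\begin{equation}\label{sub}
\xi=0,\quad \beta_A,\beta_I\mbox{ \textit{are constant}},\quad \beta_AS_0\le\mu_A,\quad\beta_IS_0\le\mu_I .
\end{equation}

\head{Proof.} Let $u\in Q$ with $\Phi(u)>L_0$. With $x_1=A$ and $x_2=I$, set
\[
\Lambda_j(t)=\int_0^t\E^{-\mu_L(t-\tau)}x_j(\tau)\,d\tau ,\quad\mbox{so that}\quad
L=L_0\E^{-\mu_Lt}+u_1\Lambda_1+u_2\Lambda_2 .
\]

\textit{Step 1. We have $s\ge0$ whenever $\omega\ge0$.} Let $Y(t)=\int_0^ty\,d\tau$. Differentiating $S=S_0\exp(-\int_0^tk_0\,d\tau)$ in the direction $\omega$ gives $s=-S(\beta_AY_1+\beta_IY_2)$. Integrating the equations for $s+a$ and $i$, we then find
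\[
Y'=MY-\int_0^t(\omega_AA,\omega_II)\,d\tau,\qquad Y(0)=0 .
\]
Hence $Y\le0$ and $s\ge0$.

\textit{Step 2. If $\Lambda_j$ is nondecreasing on $[0,t]$ and $\Lambda_j(t)>0$, then $\partial_{u_j}L(t,u)>0$.} Let $\omega$ be the $j$th unit vector. Since $S$ is nonincreasing, $M(t)\le M_0:=M(0)$ entrywise. By \eqref{xy} and Step 1,
\[
y(t)\ge-\int_0^t\E^{M_0(t-\tau)}\omega\,x_j(\tau)\,d\tau .
\]
Put $K_j(\tau)=u\cdot\E^{M_0\tau}\omega\ge0$. From $\ell'+\mu_L\ell=x_j+u\cdot y$ and the commutativity of convolution we obtain
\begin{equation}\label{renew}
\partial_{u_j}L(t,u)\ge\Lambda_j(t)-\int_0^tK_j(\tau)\Lambda_j(t-\tau)\,d\tau .
\end{equation}
By \eqref{sub}, the column sums of $M_0$ are at most $-l_A$ and $-l_I$, respectively. Thus $K_j(\tau)\le-\frac{d}{d\tau}|\E^{M_0\tau}\omega|_1$, and $\int_0^tK_j\,d\tau\le1-|\E^{M_0t}\omega|_1<1$. The claim follows from \eqref{renew}.

\textit{Step 3. If $\Lambda_j'(t)\ge0$, then $\Lambda_j'\ge0$ on $[0,t]$.} By \eqref{sub} we have $A'+I'\le0$ and $S'\le0$. Hence
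\begin{align*}
A''&=(\beta_AS-k_1)A'+\beta_ISI'+k_0S'\le(\beta_AS-k_1-\beta_IS)A',\\
I''&=\sigma A'-k_2I'\le-(\sigma+k_2)I' .
\end{align*}
So once $x_j'$ is nonpositive, it stays nonpositive. The function $\E^{\mu_L\tau}\Lambda_j'(\tau)$ has derivative $\E^{\mu_L\tau}x_j'(\tau)$, so its minimum on $[0,t]$ is attained at an endpoint. Its value at $0$ is $x_j(0)\ge0$, which proves the claim.

\textit{Step 4. Conclusion.} Let $t^*=\max\mathcal T(u)>0$. Then $L'(t^*)\ge0$, so $\sum_ju_j\Lambda_j'(t^*)\ge0$. If $u_j\Lambda_j(t^*)=0$, then $u_j\Lambda_j$ vanishes on $[0,t^*]$. This cannot happen for both indices, because $L(t^*)>L_0$. Hence there is $j$ with
\[
u_j>0,\qquad \Lambda_j(t^*)>0,\qquad \Lambda_j'(t^*)\ge0 .
\]
The function $x_j\ge0$ is analytic and not identically zero, so $\Lambda_j>0$ on $(0,t^*]$. By Steps 2 and 3, $\partial_{u_j}L>0$ on $(0,t^*]$, and in particular on $\mathcal T(u)$. Since $u_j>0$, every vector of $N_Q(u)$ has nonnegative $j$th component. Therefore $u\notin\mathcal D$.\eop

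\subsection{The optimality conditions on an arbitrary interval}

\head{Theorem 2.9.} \textit{Let the data be as in Section 1.1 and let $T>0$ be arbitrary. There is a relatively closed set $E_T\subset(L_0,\infty)$, independent of $\alpha_0$ and $\alpha_1$, with}
\[
\Hh(E_T)=0,
\]
\textit{for which the following assertions hold.}

(a) \textit{Let $\widehat L\in(L_0,\infty)\setminus E_T$. Then every local solution $(l_A,l_I)$ of $(P)$ satisfies \eqref{proj}, where $(p,q,d,e,f)$ solves \eqref{dual} with $\lambda=1$ and}
\[
\nu=\nu_1\delta_{t_1}+\nu_2\delta_{t_2},\qquad t_j\in(0,T],\quad\nu_j\ge0,\quad\nu_j\big(L(t_j)-\widehat L\big)=0 .
\]
\textit{The functions $p,q,d,f$ are Lipschitz, and $e$ is piecewise Lipschitz with at most two jumps.}

(b) \textit{If the coefficients are piecewise analytic, in particular if they are piecewise constant, then $E_T$ is finite.}

(c) \textit{If \eqref{sub} holds, or if $S_0>0$ and \eqref{short} holds, then $E_T$ is empty, so} (a) \textit{applies to every $\widehat L>L_0$.}

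(d) \textit{If $\widehat L\in E_T$, every local solution still has a multiplier $(\lambda,\nu)$ with $\lambda\in\{0,1\}$ and $\nu$ of the form in} (a).

\head{Proof.} Define $E_T$ by \eqref{ET}. Proposition 2.6 gives its closedness, its size and (b). Assertions (a) and (d) follow from Proposition 2.3, since $e(t)-\nu((t,T])$ is Lipschitz. Assertion (c) follows from Propositions 2.7 and 2.8.\eop

\head{Remark 2.10.} For $\widehat L\notin E_T$ the penalization method of \cite{M} also works on the whole interval. For a solution $u$ it produces controls $u_\varepsilon\to u$ such that
\[
-\nabla J(u_\varepsilon)-(u_\varepsilon-u)-\int\nabla L(t,u_\varepsilon)\,d\nu_\varepsilon\in N_Q(u_\varepsilon),
\]
where $d\nu_\varepsilon=\alpha_2\varepsilon^{-1}(L(t,u_\varepsilon)-\widehat L)^+dt$ and $\alpha_2>0$ \cite[Propositions 2.4 and 2.5]{M}. Suppose that the mass of $\nu_\varepsilon$ tends to infinity along a sequence $\varepsilon\to0$. Dividing by it and passing to a subsequence, we obtain a probability measure $\pi$ on the contact set of $u$ with $-\int\nabla L\,d\pi\in N_Q(u)$. This means that $\widehat L\in E_T$, a contradiction. So the masses stay bounded, and every weak* limit $\nu$ of the measures $\nu_\varepsilon$ gives a normal multiplier $(1,\nu)$.

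\section{Failure of the normal form and sharpness of the results}

Both examples start from the data
\begin{equation}\label{data}
\begin{gathered}
\sigma=\beta_I=\xi=0,\qquad\mu_I=1,\qquad\beta_A=2\beta,\qquad\alpha_0=1,\\
S_0=\tfrac12,\quad A_0=\varepsilon,\quad I_0=0,\quad L_0=\varepsilon y_0,\quad R_0=\tfrac12-\varepsilon(1+y_0),
\end{gathered}
\end{equation}
with $\varepsilon>0$ small. Then $I=0$, and the state depends only on $l:=l_A$. The functions $\sS=2S$, $\sA=A/\varepsilon$, $\sL=L/\varepsilon$ have initial values $1,1,y_0$ and satisfy
\begin{equation}\label{red}
\sS_t=-2\varepsilon\beta\sS\sA,\qquad\sA_t=(\beta\sS-\mu_A-l)\sA,\qquad\sL_t=\sH:=l\sA-\mu_L\sL .
\end{equation}
Here the subscripts $t$ and $l$ denote derivatives. The solution depends smoothly on $(l,\varepsilon,\mu_L,y_0)$, up to and including $\varepsilon=0$. We shall use three observations.

(O1) For any data, if $(l_AA+l_II)'<0$ a.e.\ on $(0,T)$, then $\E^{\mu_Lt}L'$ is strictly decreasing. So $L$ has a unique maximum point, which is the zero of $L'$ if there is one.

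(O2) For any data, an admissible $u$ has no normal multiplier if $0<l_A<1$, $\partial_{l_A}J(u)<0$, and $\partial_{l_A}L=0$ on the contact set. This follows from the first component of \eqref{kkt}.

(O3) For the data \eqref{data} with $\varepsilon bT\E^{2bT}<1$, estimate \eqref{sbound} gives $\partial_l\ln A=-t+\int_0^t\beta_As\,d\tau<0$ for $t>0$. Hence $\partial_l\int_0^TA^2dt<0$ on $[0,1]$, and $\partial_{l_A}J<0$ on $Q$ if $\alpha_1$ is small enough.

\subsection{Constant coefficients}

The first example violates \eqref{sub} only in that $\beta_AS_0=\mu_A+\rho$, with an excess $\rho$ that may be arbitrarily small.

\head{Theorem 3.1.} \textit{Let $\mu_A>0$, $0<\rho<1/2$ and $T>1/\rho$. Take the data \eqref{data} with $\beta=\mu_A+\rho$, $\mu_L=\rho$ and $y_0=0$, choosing first $\varepsilon$ and then $\alpha_1$ small enough. For these data, and for all sufficiently close data with constant coefficients, there is $\widehat L>L_0$ such that no solution of $(P)$ has a normal multiplier. In particular, this happens on an open set of strictly positive constant data.}

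\head{Proof.} First let $\varepsilon=0$, and write $l=\rho(k+1)$ with $k>0$. Then
\[
\sL(t,l)=(k+1)\int_0^{\rho t}\E^{-(\rho t-\tau)}\E^{-k\tau}d\tau .
\]
Its maximum over $t\ge0$ equals $(k+1)\E^{-k\tau_k}$ and is attained at $\rho t=\tau_k$, where $\tau_k=\ln k/(k-1)$ and $\tau_1=1$. For $k\ne1$, the strict concavity of the logarithm gives
\[
k\tau_k-1=\frac1{k-1}\int_1^k\ln\tau\,d\tau<\ln\frac{k+1}2 .
\]
So the maximum equals $2/\E$ for $k=1$ and is larger for $k\ne1$. The function $k\mapsto\tau_k$ is continuous and decreasing, and $\rho T>1$. Hence there is $l_1\in(\rho,2\rho)$ such that for every $l\in[l_1,1]$ the maximum is attained before $T$.

Fix $l_2\in(l_1,2\rho)$ and put $Q_1=[l_1,1]\times[0,1]$. For small $\varepsilon>0$, and then small $\alpha_1>0$, we have:

(i) $\min_{Q_1}\Phi>L_0$, and $\Phi(u)>\Phi(2\rho,0)$ whenever $u_1\in[l_1,l_2]\cup\{1\}$;

(ii) $(l_AA+l_II)'<0$ on $[0,T]\times Q_1$;

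(iii) $\partial_{l_A}J<0$ on $Q$, and $J(u)<J(v)$ whenever $u_1\ge l_2$ and $v_1\le l_1$.

\noindent Here (i) follows from the computation above by continuity, (ii) from $A'\le(\rho-l_1)A$, and (iii) from (O3). These are strict inequalities on compact sets, so they persist for nearby constant data.

For such data set $\widehat L=\min_{Q_1}\Phi$. The admissible points of $Q_1$ are exactly the minimizers of $\Phi$ on $Q_1$, and by (i) they satisfy $l_2<l_A<1$. By (iii), every solution $u$ of $(P)$ is one of them. By (ii) and (O1), its contact set is a single time $t$. Formula \eqref{danskin} with $\omega=(\pm1,0)$ gives $\partial_{l_A}L(t,u)=0$, and (O2) applies.\eop

\subsection{An exceptional set of dimension one half}

\head{Theorem 3.2.} \textit{For every $T>1$ there is a constant $B$ with the following property. For every sufficiently small $\varepsilon>0$ there are data of the form \eqref{data}, with $L_0>0$, $\beta$ measurable and all rates bounded by $B$, a weight $\alpha_1>0$, and a set $E\subset(L_0,1)$ of Hausdorff dimension $1/2$, such that for each $\widehat L\in E$ problem $(P)$ has a unique solution, and this solution has no normal multiplier.}

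\head{Proof.} We construct a curve $l=c(t)$ on which $\sL_l=0$, and we choose $\beta$ so that, along this curve, $\sL_t$ vanishes exactly on a Cantor set.

\textit{Step 1. A critical point of $\sL$ with $l=1$.} Fix $t_0$ with $1<t_0<\min\{T,2\}$. The function
\[
\chi(\kappa)=\int_0^{t_0}(1-\tau)\E^{\kappa(\tau-1)}d\tau
\]
satisfies $\chi(0)>0$, $\chi'<0$ and $\chi(+\infty)=-\infty$. Let $\kappa>0$ be its zero, and put
\[
\bar y=\frac1{2\kappa},\qquad\bar\mu=\frac{\kappa\E^{\kappa t_0}}{\E^{\kappa t_0}-1/2}>\kappa,\qquad
\beta=\mu_A+1+\kappa-\bar\mu\ \mbox{ on }[0,t_0].
\]
For $\varepsilon=0$, $\mu_L=\bar\mu$, $y_0=\bar y$ and any $\mu_A$, we have on $[0,t_0]$
\[
\sA=\E^{(\kappa-\bar\mu+1-l)t},\qquad
\sL=\E^{-\bar\mu t}\Big(\bar y+l\int_0^t\E^{(\kappa+1-l)\tau}d\tau\Big).
\]
At the point $(t_0,1)$ this gives
\begin{equation}\label{crit}
\sL_l=0,\qquad\sH=0,\qquad\sH_l<0,\qquad\sL_{ll}<0 .
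\end{equation}
The equalities follow from the choice of $\kappa$ and $\bar\mu$. The inequalities follow from $\sH_l=(1-t_0)\sA$ and $\sL_{ll}=\E^{-\bar\mu t_0}\int_0^{t_0}(\tau^2-2\tau)\E^{\kappa\tau}d\tau$. Let $\Gamma>0$ and $\bar a>0$ be the values of $-\sH_l^2/\sL_{ll}$ and $\sA$ at this point. We fix $\mu_A=\bar\mu+2\Gamma/\bar a$, so that $0<\beta<\mu_A+1$ on $[0,t_0]$.

Relations \eqref{crit} can be kept for small $\varepsilon>0$. Indeed, $\sA$ does not depend on $\mu_L$ or $y_0$, and the equation $\sL_l(t_0,1)=0$ reads
\[
\int_0^{t_0}\E^{\mu_L\tau}(\sA+\sA_l)(\tau,1)\,d\tau=0 .
\]
For $\varepsilon=0$ the root $\mu_L=\bar\mu$ is simple, because $\chi'(\kappa)\ne0$. So there is a root $\mu_L$ tending to $\bar\mu$ as $\varepsilon\to0$. The equation $\sH(t_0,1)=0$ is then affine in $y_0$ with nonzero slope, and its solution tends to $\bar y>0$. We take these values of $\mu_L$ and $y_0$.

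\textit{Step 2. Construction of $\beta$ after $t_0$.} Let $\gamma$ be a Lipschitz function with $\gamma(t_0)=0$ and $|\gamma'|\le\Gamma/2$. We couple \eqref{red}, for all $l\in[0,2]$ simultaneously, with
\begin{equation}\label{feed}
\begin{gathered}
c'=-\frac{\sH_l}{\sL_{ll}},\qquad c(t_0)=1,\\
\beta(t)=\frac{\mu_A+c+g}{\sS},\qquad
g(t)=\frac{\mu_L\sH+\sH_l^2/\sL_{ll}-\gamma'(t)}{c\,\sA}.
\end{gathered}
\end{equation}
All state functions in \eqref{feed} are evaluated at $(t,c(t))$, so $\beta$ depends on $t$ only.

This is a differential equation for $(\sS,\sA,\sL,c)$ in the Banach space $(C^3[0,2])^3\times\R$. The maps $(\varphi,c)\mapsto\varphi^{(j)}(c)$, $j\le2$, are locally Lipschitz on $C^3[0,2]\times(0,2)$, and the denominators in \eqref{feed} are nonzero at $t_0$. Near the initial point, the right-hand side is therefore bounded and Lipschitz in the unknown, uniformly in $t$ and $\gamma$. Picard iteration gives a Lipschitz solution on an interval $[t_0,t_1]\subset[t_0,T)$. Neither this interval nor the Lipschitz bound depends on $\gamma$.

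For $\varepsilon=0$, at the initial point, $g$ lies between $-3\Gamma/(2\bar a)$ and $-\Gamma/(2\bar a)$. Taking $\varepsilon$ and then $t_1-t_0$ small, independently of $\gamma$, we obtain a.e.\ on $[t_0,t_1]$
\[
c'<0,\qquad c\ge\tfrac12,\qquad\sS(t,c(t))\ge\tfrac12,\qquad-\frac{2\Gamma}{\bar a}\le g\le-\frac{\Gamma}{4\bar a}.
\]
We set $\beta=0$ after $t_1$. Then $0\le\beta\le2(\mu_A+1)$, so all rates are bounded independently of $\varepsilon$. By uniqueness, the functions just constructed are the states \eqref{red} for this fixed coefficient $\beta$.

After decreasing $t_1$ once more, we also have
\begin{equation}\label{decr}
\sA_t(t,l)<0\quad\mbox{for a.e. }t\in(0,T)\mbox{ and all }l\in[c(t_1),1].
\end{equation}
Indeed, on $[0,t_0]$ the ratio $\sA_t/\sA$ is at most $\kappa-\bar\mu+1-l$. On $[t_0,t_1]$ it equals
\[
g+\beta\big(\sS(t,l)-\sS(t,c(t))\big)+c(t)-l .
\]
Both expressions are negative when $c(t_1)$ is close to $1$. After $t_1$ the ratio is $-\mu_A-l$.

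Since $\sH_t=l\sA_t-\mu_L\sH$, relations \eqref{feed} give, a.e.\ on $[t_0,t_1]$,
\begin{align*}
\frac d{dt}\sL_l(t,c(t))&=\sH_l+\sL_{ll}c'=0,\\
\frac d{dt}\sH(t,c(t))&=cg\sA-\mu_L\sH-\sH_l^2/\sL_{ll}=-\gamma' .
\end{align*}
Put $m(t)=\sL(t,c(t))$. By \eqref{crit}, on $[t_0,t_1]$ we have
\begin{equation}\label{curve}
\sL_l(t,c(t))=0,\qquad\sL_t(t,c(t))=-\gamma(t),\qquad m'(t)=-\gamma(t).
\end{equation}

\textit{Step 3. The Cantor set.} Let $\Delta=t_1-t_0$ and start from $[t_0,t_1]$. At stage $n\ge1$, remove from the middle of each of the $2^{n-1}$ remaining intervals an open interval of length
\[
\delta_n=\frac{\Delta\,2^{-n}}{n(n+1)} .
\]
The resulting compact set $K$ is nowhere dense and has Lebesgue measure $\Delta/2$. Choose $\gamma(t)=\frac\Gamma2\operatorname{dist}(t,K)$. By \eqref{curve}, $m$ is strictly decreasing. If $t,\tau\in K$ are first separated at stage $n$, then
\[
|t-\tau|\le2^{1-n}\Delta,\qquad|m(t)-m(\tau)|\ge\Gamma\delta_n^2/8 .
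\]
So $m^{-1}$ is H\"older continuous on $m(K)$ with every exponent $\theta<1/2$. Its image $K$ has positive length, whence $\mathcal H^\theta(m(K))>0$. Thus the set
\[
E=\{\varepsilon m(t);\ t\in K,\ t>t_0\}
\]
has Hausdorff dimension at least $1/2$.

\textit{Step 4. The optimal controls.} Choose $\alpha_1$ as in (O3), and let $\widehat L=\varepsilon m(t)$ with $t\in K$, $t>t_0$. By \eqref{decr}, \eqref{curve} and (O1), the time $t$ is the unique maximum point of $\sL(\cdot,c(t))$. Hence $\widehat L>L_0$, and the control $(c(t),0)$ is admissible, with contact set $\{t\}$.

Every $l_A\in(c(t),1]$ equals $c(\tau)$ for some $\tau\in[t_0,t)$. Such a rate is not admissible, because $m(\tau)>m(t)$. The cost is strictly decreasing in $l_A$ and strictly increasing in $l_I$. Therefore $(c(t),0)$ is the unique solution of $(P)$. By \eqref{curve} and (O2), it has no normal multiplier. Theorem 2.9 now gives $E\subset E_T$, so the dimension of $E$ is exactly $1/2$.\eop

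\head{Remark 3.3.} A small time below which the normal form holds always exists: since $L'\le1$, the constraint is inactive for $T<\widehat L-L_0$. The explicit value of $T_{loc}$ in the proof of \cite[Proposition 2.6]{M}, however, cannot be retained. It is the smaller of the roots of two equations of the form $\alpha_0C_1t^{3/2}\E^{C_2t}=C_3$, whose positive constants do not involve the weights. If $\alpha_0$ and $\alpha_1$ are multiplied by the same small factor, both roots become arbitrarily large. This scaling changes neither the solutions of $(P)$ nor the existence of a normal multiplier. That value of $T_{loc}$ would thus give the normal form for every $T$, contrary to Theorems 3.1 and 3.2. Condition \eqref{short} is a replacement which involves neither the weights, the capacity nor the optimal control.

\section{Conclusions}

On any time interval, the optimal detection rates satisfy the projection formulas \eqref{proj}, unless the capacity lies in a relatively closed $\Hh$-null set. For piecewise constant coefficients, which describe successive containment phases, only finitely many capacities are excluded. The constraint can always be represented in the dual system by at most two times at which the isolation facilities are full.

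The examples show that three features of Theorem 2.9 are sharp. By Theorem 3.2, the exponent $1/2$ cannot be lowered for bounded measurable coefficients. For small outbreaks with bounded rates, the critical final time is $1$, the reciprocal of the largest allowed detection rate: condition \eqref{short} covers every $T<1$, while Theorem 3.2 applies to every $T>1$. Finally, by Theorem 3.1, the inequality $\beta_AS_0\le\mu_A$ in \eqref{sub} cannot be relaxed by any positive amount.

Theorem 3.1 also shows how the normal form fails. At the exceptional capacity, a policy of intensive testing becomes admissible which is separated from the policies of weak testing and is strictly better than all of them. The optimal cost jumps there, so the capacity has no finite marginal price.

\end{document}
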